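# Asymptotically Minimax Risk-Sensitive Control of Unknown Finite Markov Chains Through Biased Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact growth rate of the minimax risk-sensitive regret, $\lambda^{-1}\log \mathbb E\exp(\lambda\cdot\text{regret})$, in the adaptive control of Markov chains with finitely many states and actions. The result holds for every fixed $\lambda>0$ and every compact set of models with a continuous reward benchmark, with the worst case taken over the model and the initial state. The rate is given by a max–min of spectral radii. It is attained by a form of biased maximum likelihood estimation (BMLE) that plans for a geometric mean of the candidate models. For bounded rewards, the same formula decides which Lipschitz convex regret tail exponents are achievable. For Gaussian linear bandits with unit variance, bounded parameters and an unknown intercept, the minimax value is $k\lambda T/2+O(\lambda^2T+\sqrt{T\log T})$ for all $\lambda\le1$, on every finite action set of affine dimension $k$. For independent Gaussian arms with bounded means, the original BMLE index with constant bias $\alpha=\lambda T$ is minimax optimal, including the leading constant, whenever $\sqrt{T\log T}\ll\alpha\ll T$.

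## 1 Introduction

A controller that does not know its plant must use each action both to earn and to learn [2]. Acting on the maximum likelihood estimate can fail at the second task. The estimate may settle on a wrong model that explains all the data generated by its own optimal control law, which is the closed-loop identifiability problem [3]. Kumar and Becker [4] overcame this by favoring models with a larger optimal average reward $J(\theta)$. With an exponential bias, their estimator is

$$\hat\theta_t=\arg\max_\theta\ e^{\alpha(t)J(\theta)}L(\mathcal H_t;\theta),\tag{1}$$

where $L(\mathcal H_t;\theta)$ is the likelihood of the history. Liu, Hsieh, Bhattacharya and Kumar [1] derived closed-form bandit indices from this principle and analyzed the regret for Bernoulli rewards. They asked how the bias should be chosen, and whether a precise regret analysis is possible for general Markov chains.

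In this paper, we approach both questions by identifying a criterion for which the biased likelihood is the right object. Let $R_T(\theta)$ be the regret after $T$ steps. The moment $\mathbb E_\theta e^{\lambda R_T(\theta)}$ is an integral over histories. Up to a factor that does not involve $\theta$, its integrand is the objective in (1) with $\alpha(T)=\lambda T$. The bias is therefore the horizon multiplied by the aversion to large regret.

Minimizing this moment in the worst case is a dual control problem whose dynamic program has the entire likelihood function as its state. We show that its growth rate nevertheless has a formula that does not involve the horizon. For known rewards $r(s,a)$ and a compact set $\Theta$ of transition laws on which $J$ is continuous,

$$\lim_{T\to\infty}\ \inf_{\pi}\ \sup_{\theta,s}\ \frac1{\lambda T}\log\mathbb E^\pi_{\theta,s}e^{\lambda R_T(\theta)}=\max_{\mu}\Big\{\int J\,d\mu+\frac1\lambda\min_f\log\rho(M_{\mu,f})\Big\}.\tag{2}$$

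Here $\mu$ ranges over probability measures on $\Theta$, $f$ ranges over stationary deterministic control laws, $\rho$ is the spectral radius, and

$$M_{\mu,f}(s,s')=e^{-\lambda r(s,f(s))}\exp\int\log p_\theta(s'|s,f(s))\,\mu(d\theta).$$

Our contributions are the following.

1. We prove (2) without identifiability or ergodicity assumptions. The lower bound holds at every $T$, and one deterministic policy attains the limit.
2. For chains with uniformly positive transition probabilities, we give a finite-time version that remains informative for all $\sqrt{T\log T}\ll\lambda T\le T$.
3. For bounded rewards, we characterize the achievable Lipschitz convex tail exponents of the regret.
4. For finitely many positive chains with unique optimal control laws, and small $\lambda$, we show that closed-loop identifiability is exactly the obstruction to risk-sensitive self-optimality.
5. For bandits with finitely many outcomes, all of positive probability, we show that the rate equals a decision-estimation coefficient.
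6. We evaluate the leading constant for Gaussian linear bandits, and show that the index of [1] attains it for independent arms.

**Related work.** BMLE has been analyzed for Markov chains [5] and linear bandits [6], and tempered reward-biased posteriors appear in Feel-Good Thompson sampling [7]. For expected regret in Markov chains, exact constants are known in the instance-wise logarithmic regime [8]. Worst-case guarantees such as [9, 10] determine the order of the regret but not its constant.

The tail of the regret has been studied mostly for independent arms. Fan and Glynn [11] showed that optimizing the mean produces heavy tails. Simchi-Levi, Zheng and Zhu [12] obtained light tails from a bonus inversely proportional to the number of pulls. Cowan and Katehakis [13] found the almost sure regret of such a bonus, which corresponds to the term $(K-1)\alpha/2$ in Proposition 2. Gupta, Sethi and Agrawal [14] obtained an exact tail exponent on a Gaussian instance for a given number of suboptimal pulls.

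For general model classes, the closest theory is that of the decision-estimation coefficient [15, 16], together with exploration by optimization [17] and the algorithmic information ratio [18]. Its upper and lower bounds differ by at least constant factors. A related game-theoretic exponent arises in fixed-budget best arm identification [19].

Risk-sensitive control of a known chain goes back to Howard and Matheson [20], and adaptive procedures are studied in [21]. Risk-sensitive reinforcement learning [22] applies the exponential criterion within episodes, so it does not measure the risk created by learning. Minimax adaptive control [23, 24] does measure this risk, through dynamic programming on an information state. To our knowledge, (2) is new, also for bandits.

Our upper bound follows the idea of Blackwell approachability [25], implemented by exponential weights [26] and applied in blocks, in the spirit of [27]. The finite approximation uses Wald's local envelopes [28]. The linear bandit calculation uses Kiefer–Wolfowitz duality [29] and the log-determinant barrier of [30].

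## 2 Problem Setup

The state set $\mathcal S$ and the action set $\mathcal A$ are finite. In state $S_t$, the controller selects $A_t$ and observes an outcome $Y_t$ with density $p_\theta(y|S_t,A_t)$ with respect to a $\sigma$-finite measure $\nu$. The next state is $S_{t+1}=\sigma(Y_t)$ for a known measurable map $\sigma$. An ordinary controlled chain has $Y_t=S_{t+1}$, and a bandit has a single state.

The reward is $r_\theta(s,a,y)$. Allowing it to depend on $\theta$ covers both realized regret and pseudo regret. Given a benchmark $J(\theta)$, normally the optimal average reward, let

$$R_T(\theta)=\sum_{t=1}^T\big(J(\theta)-r_\theta(S_t,A_t,Y_t)\big),\qquad \mathrm{Regret}_\lambda(T;\pi)=\sup_{\theta\in\Theta,\,s\in\mathcal S}\frac1\lambda\log\mathbb E^\pi_{\theta,s}e^{\lambda R_T(\theta)},$$

where $s$ is the initial state. We write $\mathrm{Regret}^*_\lambda(T)$ for the infimum over all policies, which may be randomized and may depend on $T$. The criterion bounds the expected regret. By Markov's inequality it also gives, for every $\delta$ at once,

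$$\mathbb P_\theta\big(R_T(\theta)\ge\mathrm{Regret}_\lambda(T;\pi)+\lambda^{-1}\log(1/\delta)\big)\le\delta .$$

**Assumption 1** The set $\Theta$ is a compact metric space. The functions $J$, $p_\theta$ and $r_\theta$ are continuous in $\theta$, and the last two are measurable in $y$. For all $s$, $a$ and $\lambda\ge0$, we have $\int\sup_\theta p_\theta e^{-\lambda r_\theta}\,d\nu<\infty$.

The integrability condition is automatic when there are finitely many outcomes. It will be convenient to work with a slightly more general object.

**Definition 1** A *kernel family* is a collection of nonnegative functions $w_i(y|s,a)$, indexed by a compact metric space $\mathcal I$, that are continuous in $i$ and measurable in $y$, and whose envelope $\bar w=\max_iw_i$ is $\nu$-integrable for every $(s,a)$.

Put $W_i(\mathcal H_T)=\prod_{t\le T}w_i(Y_t|S_t,A_t)$. For a policy $\pi$, an initial state and a nonnegative function $F$ of the history, define

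$$\langle F\rangle_T=\sum_{a_1,\dots,a_T}\int F(h_T)\prod_{t\le T}\pi(a_t|h_{t-1})\,\nu(dy_1)\cdots\nu(dy_T).$$

Our main example is the *regret family* $w_\theta=p_\theta e^{\lambda(J(\theta)-r_\theta)}$. For this family,

$$W_\theta(\mathcal H_T)=e^{\lambda R_T(\theta)}L(\mathcal H_T;\theta),\qquad\langle W_\theta\rangle_T=\mathbb E_\theta e^{\lambda R_T(\theta)}.$$

## 3 The Pooled BMLE Algorithm

The algorithm has three parameters: a prior $\mu_0$, an exponent $\eta\in(0,1]$ and a block length $n$. At times $t=0,n,2n,\dots$ it does the following.

1. Weight the candidates by their tempered biased likelihoods,
$$\mu_t(di)\propto W_i(\mathcal H_t)^\eta\,\mu_0(di).\tag{3}$$
If the normalizing constant is zero, set $\mu_t=\mu_0$.

2. With $\mu=\mu_t$, pool the candidates by an unnormalized geometric mean,
$$w_\mu(y|s,a)=\exp\int\log w_i(y|s,a)\,\mu(di).\tag{4}$$

3. For the next $n$ steps, apply an optimal control law for $w_\mu$, as described below.

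We use the convention $\log0=-\infty$ and break ties in a fixed order.

### 3.1 Pooled BMLE for Markov Chains

Let $W_\mu$ be the product of $w_\mu$ along a history. Step 3 minimizes $\langle W_\mu\rangle_n$ by the recursion

$$V_0^\mu=1,\qquad V^\mu_{j+1}(s)=\min_a\int w_\mu(y|s,a)\,V_j^\mu(\sigma(y))\,\nu(dy).\tag{5}$$

This is a risk-sensitive planning problem on the original state space. For $f:\mathcal S\to\mathcal A$, define

$$Q_{\mu,f}(s,s')=\int_{\sigma(y)=s'}w_\mu(y|s,f(s))\,\nu(dy),$$

$$\Lambda(\mu)=\min_f\log\rho(Q_{\mu,f}),\qquad\Lambda^*=\sup_\mu\Lambda(\mu).$$

For the regret family we write $\Lambda^*(\lambda)$. The right side of (2) is $\Lambda^*(\lambda)/\lambda$.

**Remark 1** A geometric mean of probability distributions has total mass less than one unless the distributions agree. The pooled model therefore loses mass at exactly those state-action pairs where the candidates disagree. Since (5) minimizes mass, the planner is drawn to these pairs. This is the only source of exploration.

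### 3.2 Pooled BMLE for Exponential Family Bandits

For bandits we use pseudo regret. Arm $a$ has mean $m_\theta(a)$, and we set $r_\theta=m_\theta(a)$, $J(\theta)=\max_am_\theta(a)$ and $g_\theta(a)=J(\theta)-m_\theta(a)$.

**Proposition 1** Suppose $p_\theta(y|a)=\exp(\beta_\theta(a)y-b(\beta_\theta(a)))$ and $n=1$. Then pooled BMLE selects an arm that maximizes

$$\mathbb E_{\mu_t}m_\theta(a)+\frac1\lambda\Big(\mathbb E_{\mu_t}b(\beta_\theta(a))-b\big(\mathbb E_{\mu_t}\beta_\theta(a)\big)\Big).$$

For unit-variance Gaussian rewards, this index is $\mathbb E_{\mu_t}m_\theta(a)+\mathrm{Var}_{\mu_t}(m_\theta(a))/(2\lambda)$.

*Proof.* Integrating (4) gives $\log\int w_\mu\,d\nu=\lambda\mathbb E_\mu g_\theta(a)+b(\mathbb E_\mu\beta_\theta(a))-\mathbb E_\mu b(\beta_\theta(a))$. □

**Remark 2** The Gaussian index of [1] is $S_i(t)/N_i(t)+\alpha(t)/(2N_i(t))$, where $N_i(t)$ and $S_i(t)$ are the number of pulls and the total reward of arm $i$. It has the same form: a mean plus a multiple of a variance.

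## 4 Analysis of the Pooled BMLE Algorithm

We start with four lemmas. Throughout, $\|\cdot\|$ is the maximum over states.

**Lemma 1** Every policy started at $s$ satisfies $\langle W_\mu\rangle_n\ge V_n^\mu(s)$, with equality for the control law given by (5). Moreover, $\|V_n^\mu\|$ is submultiplicative in $n$, and

$$\lim_n n^{-1}\log\|V_n^\mu\|=\inf_n n^{-1}\log\|V_n^\mu\|=\Lambda(\mu).$$

**Lemma 2** If $\int U\,d\mu=0$, $|U|\le M$ and $0<\eta\le1$, then

$$\Big(\int e^{\eta U}d\mu\Big)^{1/\eta}\le1+\frac\eta2e^{2M}\int U^2d\mu.$$

**Lemma 3** Suppose the control law in each block is determined by the weights (3). Suppose also that, for every possible weight $\mu$ and every initial state, this law satisfies $\big\langle(\int W_i^\eta\,d\mu)^{1/\eta}\big\rangle_n\le e^{a}$. Then, whenever $n$ divides $T$,

$$\Big\langle\Big(\int W_i^\eta\,d\mu_0\Big)^{1/\eta}\Big\rangle_T\le e^{aT/n}.$$

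In particular, if $\mu_0$ is uniform on $m$ points, each of them satisfies $\langle W_i\rangle_T\le m^{1/\eta}e^{aT/n}$.

**Lemma 4** The supremum defining $\Lambda^*$ is attained. For every real $c>\Lambda^*$ there are an integer $n$, a number $\varepsilon>0$ and kernels $u_1,\dots,u_m$ such that:

- $\varepsilon\bar w\le u_j\le2\bar w$ for every $j$;
- every $w_i$ is bounded above by some $u_j$;
- for the family $(u_j)$, $\|V_n^\mu\|\le e^{nc}$ for every $\mu$.

Lemmas 1–4 are proved in Appendices A–C.

**Remark 3** By Lemma 3, the algorithm pays for a power mean of the candidates. By Lemma 2, this approaches the geometric mean as $\eta\to0$. The price of a small $\eta$ is the factor $m^{1/\eta}$, which does not grow with $T$.

We can now state the main result.

**Theorem 1** For every kernel family, the following hold.

(i) For every $T$ and every policy, $\sup_{i,s}\langle W_i\rangle_T\ge e^{T\Lambda^*}$.

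(ii) There is a deterministic policy, not depending on $T$, for which $T^{-1}\log\sup_{i,s}\langle W_i\rangle_T\to\Lambda^*$. It consists of successive runs of pooled BMLE on finite families.

In particular, under Assumption 1 and for every $\lambda>0$,

$$\mathrm{Regret}^*_\lambda(T)\ge\frac{T\Lambda^*(\lambda)}\lambda\quad\text{for all }T,\qquad\lim_{T\to\infty}\frac{\mathrm{Regret}^*_\lambda(T)}T=\frac{\Lambda^*(\lambda)}\lambda.$$

**Proof Sketch:** A geometric mean is at most an arithmetic mean. Hence no policy can do better on every candidate than an informed controller does on the pooled model, which gives (i). For (ii), Lemma 4 reduces the problem to finitely many comparable kernels, and Lemmas 2 and 3 show that planning for the current pooled model suffices. Appendix D has the full proof. □

The next result allows $\lambda$ to decrease with the horizon. A class of *positive chains* is a closed set of transition laws with $p_\theta(s'|s,a)\ge p_0>0$, with known rewards $r(s,a)\in[0,1]$ and with $J(\theta)$ equal to the optimal average reward.

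**Theorem 2** For a class of positive chains and $\varepsilon\in(0,1]$, there is a constant $C$, depending only on $|\mathcal S|$, $|\mathcal A|$, $p_0$ and $\varepsilon$, such that for all $T\ge2$ and $\lambda\in(0,1]$,

$$T\Lambda^*(\lambda)\le\lambda\,\mathrm{Regret}^*_\lambda(T)\le T\Lambda^*\big((1+\varepsilon)\lambda\big)+\varepsilon\lambda^2T+C\log T.$$

**Remark 4** Put $\alpha=\lambda T$. Apart from the factor $1+\varepsilon$ inside $\Lambda^*$, the error in the regret is $(\varepsilon+o(1))\alpha$ as soon as $\alpha\gg\sqrt{T\log T}$.

The index set in Theorem 1 is arbitrary, so we may impose many values of $\lambda$ at once, with a separate target for each model. This yields a characterization of regret tails.

**Theorem 3** Suppose Assumption 1 holds and $|J-r|\le G$. Let $E(\theta,x)$ be continuous on $\Theta\times[-G,G]$, and convex, nondecreasing and $\bar\lambda$-Lipschitz in $x$. Put $c(\theta,\lambda)=\max_{|x|\le G}(\lambda x-E(\theta,x))$. Then the following are equivalent.

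(a) Some policy, possibly depending on $T$, satisfies $\mathbb P_{\theta,s}(R_T(\theta)\ge xT)\le e^{-TE(\theta,x)+o(T)}$ uniformly in $\theta$, $s$ and $x\in[-G,G]$.

(b) The family $w_{\theta,\lambda}=p_\theta e^{\lambda(J(\theta)-r_\theta)-c(\theta,\lambda)}$, indexed by $\Theta\times[0,\bar\lambda]$, has $\Lambda^*\le0$.

Finally, we return to the question of [4]: can one controller do as well, in the long run, as if it knew the model? Consider finitely many positive chains, each with a unique average-optimal stationary deterministic law $f_\theta$. Let $\Gamma_\lambda(\theta)$ be the smallest growth rate of $\log\mathbb E_\theta\exp(-\lambda\sum_tr(S_t,A_t))$ when $\theta$ is known. A policy is *$\lambda$-self-optimal* if it attains this rate for every $\theta$ and every initial state. A pair $(\theta,\theta')$ is a *closed-loop trap* if the two models have the same transition matrix under $f_\theta$, while $f_{\theta'}\ne f_\theta$.

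**Theorem 4** In this setting there is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, a $\lambda$-self-optimal policy exists if and only if there is no closed-loop trap.

Theorems 2–4 are proved in Appendices E–G.

**Remark 5** For the average reward criterion, BMLE escapes closed-loop traps at no long-run cost [4]. By Theorem 4, no method can do so under a small positive risk aversion. Theorem 1, with benchmark $-\Gamma_\lambda(\theta)/\lambda$, gives the exact minimax cost.

## 5 Results for Bandits

With a single state, the rate can be written in a familiar form.

**Corollary 1** Consider a bandit that satisfies Assumption 1 and has finitely many outcomes, all of positive probability under every model and arm. Then

$$\lim_{T\to\infty}\frac{\mathrm{Regret}^*_\lambda(T)}T=\max_{q}\ \min_{\omega}\ \max_{\theta}\ \sum_a\omega(a)\Big[g_\theta(a)-\frac1\lambda\mathrm{KL}\big(q_a\,\|\,p_\theta(\cdot|a)\big)\Big],$$

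where $\omega$ is a distribution on arms and each $q_a$ is an arbitrary distribution on outcomes.

*Proof.* The Gibbs variational principle gives

$$\log\sum_y\exp\mathbb E_\mu\log p_\theta(y|a)=-\min_{q_a}\mathbb E_\mu\mathrm{KL}(q_a\|p_\theta(\cdot|a)).$$

Each $q_a$ is chosen separately, so $\Lambda(\mu)/\lambda=\max_q\min_a\mathbb E_\mu[g_\theta(a)-\lambda^{-1}\mathrm{KL}(q_a\|p_\theta(\cdot|a))]$. Maximize over $\mu$, exchange the two maxima, and apply the minimax theorem to the bilinear function of $(\mu,\omega)$. □

The right side is the decision-estimation coefficient of [15] at scale $1/\lambda$, taken with this divergence and an unrestricted reference model. That version of the coefficient is thus the exact value of a control problem.

Next consider Gaussian linear bandits. Let $\mathcal X\subset\mathbb R^k$ be a finite set with affine hull $\mathbb R^k$, where $k\ge1$. Arm $x$ yields a unit-variance Gaussian reward with mean $m_\theta(x)=\theta^\top(1,x)$, and $\Theta$ is the Euclidean ball of radius $B$ in $\mathbb R^{k+1}$.

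**Theorem 5** There are constants $C_1=C_1(\mathcal X)$ and $C_2=C_2(\mathcal X,B)$ such that, for every $\lambda>0$,

$$\frac{k\lambda^2}2\Big(1-\frac{C_1\lambda}B\Big)\le\Lambda^*(\lambda)\le\frac{k\lambda^2}2.$$

Moreover, for all $T\ge2$ and $\lambda\in(0,1]$,

$$\frac{k\lambda T}2\Big(1-\frac{C_1\lambda}B\Big)\le\mathrm{Regret}^*_\lambda(T)\le\frac{k\lambda T}2+C_2\sqrt{T\log T}.$$

The leading constant depends on the action set only through its dimension. Independent arms correspond to the vertices of a simplex, with $k=K-1$. In that case the original BMLE index already suffices.

**Proposition 2** Consider $K\le T$ unit-variance Gaussian arms with gaps $\Delta_i$. Pull each arm once, and thereafter maximize $S_i(t)/N_i(t)+\alpha/(2N_i(t))$ with the constant bias $\alpha=\lambda T$. On every instance,

$$\frac1\lambda\log\mathbb Ee^{\lambda R_T}\le\frac{(K-1)\alpha}2+\frac{KT\log T}\alpha+\sum_i\Delta_i.$$

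Consequently, for fixed $K\ge2$ and means in a fixed box $[-B,B]^K$, this policy has $\mathrm{Regret}_\lambda(T;\pi)/\mathrm{Regret}^*_\lambda(T)\to1$ whenever $\sqrt{T\log T}\ll\alpha\ll T$.

Theorem 5 and Proposition 2 are proved in Appendices H and I.

## 6 Concluding Remarks

The biased likelihood is the integrand of the exponential moment of regret. This observation gives the bias a meaning and leads to the exact minimax growth rate for finite controlled Markov chains. Our results do not determine the minimax constant for expected regret, nor the best exponent at a single tail threshold, which is a nonconvex requirement. Computation also remains open for large classes. Planning takes place on the original state space, but the number of candidates can be exponential in the dimension of $\Theta$.

## Appendix

### A Proof of Lemma 1

The first claim follows from (5) by backward induction.

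Let $\mathcal Bv=\min_fQ_{\mu,f}v$, so that $V_n^\mu=\mathcal B^n\mathbf 1$. The operator $\mathcal B$ is monotone and positively homogeneous. Hence $V^\mu_{n+j}\le\|V^\mu_j\|V_n^\mu$. By Fekete's lemma, $n^{-1}\log\|V_n^\mu\|$ converges to its infimum, which we call $\Lambda'$. Since $V_n^\mu\le Q_{\mu,f}^n\mathbf 1$ for every $f$, we have $\Lambda'\le\Lambda(\mu)$.

For the converse, take $z>e^{\Lambda'}$ and $n$ with $\|V_n^\mu\|<z^n$. Add $\delta>0$ to every entry of every $Q_{\mu,f}$. Let $\mathcal B_\delta$ be the resulting operator and put $v_j=\mathcal B_\delta^j\mathbf 1>0$. For small $\delta$ we still have $z^{-n}v_n\le\mathbf 1=v_0$. The positive vector $h=\min_{0\le j<n}z^{-j}v_j$ therefore satisfies

$$\mathcal B_\delta h\le z\min_{1\le j\le n}z^{-j}v_j\le zh.$$

The law $f$ that attains the minimum in $\mathcal B_\delta h$ has $Q_{\mu,f}h\le zh$, so $\rho(Q_{\mu,f})\le z$. Let $z\downarrow e^{\Lambda'}$. □

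### B Proofs of Lemmas 2 and 3

For Lemma 2, put $x=\int e^{\eta U}d\mu-1$. Jensen's inequality and Taylor's theorem give $0\le x\le\frac12\eta^2e^M\int U^2d\mu$. By the mean value theorem,

$$(1+x)^{1/\eta}-1\le\frac x\eta(1+x)^{1/\eta}\le\frac x\eta e^M.$$

For Lemma 3, put $\Phi_t=(\int W_i(\mathcal H_t)^\eta d\mu_0)^{1/\eta}$, so that $\Phi_0=1$. If $h'$ is the block that follows time $t$, then (3) gives

$$\Phi_{t+n}=\Phi_t\Big(\int W_i(h')^\eta\,d\mu_t\Big)^{1/\eta}.$$

This also holds when $\Phi_t=0$. Integrating over $h'$ gives $\langle\Phi_{t+n}\rangle_{t+n}\le e^a\langle\Phi_t\rangle_t$. For the uniform prior on $m$ points, $W_i\le m^{1/\eta}\Phi_T$. □

### C Proof of Lemma 4

The probability measures on $\mathcal I$ form a compact metrizable space under weak convergence. For a kernel family $w$, put $F_n(\mu;w)=n^{-1}\log\|V_n^\mu\|$.

We first show that $F_n$ is upper semicontinuous in $\mu$. On each history,

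$$W_\mu=\inf_{\eta>0}\Big(\int W_i^\eta\,d\mu\Big)^{1/\eta}.$$

This is an infimum of continuous functions of $\mu$, so it is upper semicontinuous. It is bounded by the product of the envelopes. By Fatou's lemma, $\langle W_\mu\rangle_n$ is upper semicontinuous for each of the finitely many deterministic Markov $n$-step laws. Taking the minimum over these laws and the maximum over states proves the claim. Hence $\Lambda=\inf_nF_n$ is upper semicontinuous and attains its maximum.

Let $d$ be the metric on $\mathcal I$, and let $\chi(x)=\min\{1,(2-x)^+\}$. For $\varepsilon\in(0,1]$ define

$$w_i^\varepsilon=\varepsilon\bar w+\max_{i'}\ w_{i'}\,\chi\big(d(i,i')/\varepsilon\big).$$

This is a kernel family with $\varepsilon\bar w\le w_i^\varepsilon\le2\bar w$. It satisfies $w_i^\varepsilon\ge w_{i'}$ whenever $d(i,i')\le\varepsilon$, and $w_i^\varepsilon\downarrow w_i$ as $\varepsilon\downarrow0$. Monotone convergence gives $w_\mu^\varepsilon\downarrow w_\mu$. Dominated convergence then gives $F_n(\mu;w^\varepsilon)\downarrow F_n(\mu;w)$.

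Consider the open sets $O_j=\{\mu:F_{2^j}(\mu;w^{1/j})<c\}$. They increase with $j$, because $F_{2n}\le F_n$ and $w^{1/j}$ decreases. They also cover all $\mu$. Indeed, Lemma 1 gives $j_0$ with $F_{2^{j_0}}(\mu;w)<c$, and then, for large $j$,

$$F_{2^j}(\mu;w^{1/j})\le F_{2^{j_0}}(\mu;w^{1/j})<c.$$

By compactness, a single $O_j$ contains every $\mu$. Take $n=2^j$ and $\varepsilon=1/j$, and let $u_1,\dots,u_m$ be the kernels $w_i^\varepsilon$ with $i$ in a finite $\varepsilon$-net. □

### D Proof of Theorem 1

(i) Let $\mu$ attain $\Lambda^*$, and start at a state that maximizes $V_T^\mu$. Jensen's inequality gives $W_\mu\le\int W_i\,d\mu$. By Lemma 1,

$$e^{T\Lambda^*}\le\|V_T^\mu\|\le\langle W_\mu\rangle_T\le\int\langle W_i\rangle_T\,\mu(di)\le\sup_i\langle W_i\rangle_T.$$

(ii) Fix real numbers $c'>c>\Lambda^*$. Run pooled BMLE on the family $(u_j)$ of Lemma 4, with its block length $n$ and the uniform prior.

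On any block, either all $m$ kernel products vanish, or their logarithms differ by at most $M=n\log(2/\varepsilon)$. By Lemma 2, their power mean is at most $1+\frac\eta2M^2e^{2M}$ times their geometric mean. Under the chosen law, the geometric mean integrates to at most $e^{nc}$. For small $\eta$, Lemma 3 therefore applies with $a=nc'$.

Each $w_i$ is bounded by some $u_j$. An incomplete last block contributes a bounded factor, since $\bar w$ is integrable. Hence there is a constant $C\ge0$ such that

$$\sup_{i,s}\langle W_i\rangle_T\le e^{C+c'T}\quad\text{for all }T.\tag{6}$$

Now take $c_l\downarrow\Lambda^*$, with policies $\pi_l$ and constants $C_l$ as in (6). Run $\pi_1,\pi_2,\dots$ in succession, starting each afresh, and give $\pi_l$ an epoch of length $L_l\ge1+l\sum_{j\le l+1}C_j$. Suppose $T$ lies in epoch $l\ge2$, and let $T_j$ be the time spent in epoch $j$. Since (6) is uniform in the initial state,

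$$\frac1T\log\sup_{i,s}\langle W_i\rangle_T\le\frac1T\sum_{j\le l}(C_j+c_jT_j)\le\frac1{l-1}+\sum_{j\le l}c_j\frac{T_j}T.$$

The right side tends to $\Lambda^*$. Together with (i), this proves (ii). □

### E Proof of Theorem 2

The lower bound is Theorem 1(i). In the proof of the upper bound, $c,C>0$ and the $O(\cdot)$ terms depend only on $|\mathcal S|$, $|\mathcal A|$ and $p_0$, and may change from line to line.

**Step 1: Reductions.** Let $b_\theta$ solve the average reward optimality equation

$$J(\theta)+b_\theta(s)=\max_a\Big[r(s,a)+\sum_{s'}p_\theta(s'|s,a)b_\theta(s')\Big].$$

Comparing two states gives $\mathrm{span}(b_\theta)\le1+(1-|\mathcal S|p_0)\,\mathrm{span}(b_\theta)$. The span is thus at most $C$. Also,

$$J(\theta')\le\max_{s,a}\Big[r(s,a)+\sum_{s'}p_{\theta'}(s'|s,a)b_\theta(s')-b_\theta(s)\Big],$$

so $J$ is $C$-Lipschitz in the transition probabilities.

Choose a $1/T$-net in $\Theta$ with $m$ points, where $\log m\le C\log T$. On histories of length $T$, each $W_\theta$ is at most $e^CW_{\theta'}$ for a nearby net point $\theta'$. It suffices to treat the net.

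Put $d_\theta(s,a,s')=J(\theta)-r(s,a)+b_\theta(s)-b_\theta(s')$. Then $|d_\theta|\le C$, and

$$\Delta_\theta(s,a):=\sum_{s'}p_\theta(s'|s,a)\,d_\theta(s,a,s')\ge0.$$

We replace $w_\theta$ by $p_\theta e^{\lambda d_\theta}$. By telescoping, this changes $W_\theta$ by a factor of at most $e^C$. It changes $Q_{\mu,f}$ by a diagonal similarity, so it leaves $\Lambda(\mu)$ unchanged.

**Step 2: Estimates for fixed $\mu$ and $f$.** Write $\ell_\theta(s,s')=\log p_\theta(s'|s,f(s))$, and let bars denote $\mu$-averages. Define

$$D=\sum_{s,s'}\mathrm{Var}_\mu\,\ell_\theta(s,s'),\qquad G(s)=\bar\Delta(s,f(s)),\qquad G=\sum_sG(s).$$

For $0\le x\le2$, let $Q_x$ be the matrix with entries $e^{\bar\ell+x\bar d}$. Let $q_x(s)$ be its row sums, and put $\psi(x)=\log\rho(Q_x)$. The entries of $Q_x$ lie in $[c,C]$. The function $\psi$ is convex, being the limit of the convex functions $n^{-1}\log(\mathbf 1^\top Q_x^n\mathbf 1)$.

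By Taylor's theorem, $\mathbb E_\mu e^{\ell_\theta}-e^{\bar\ell}$ lies between $\frac{p_0}2\mathrm{Var}_\mu\ell_\theta$ and $\frac12\mathrm{Var}_\mu\ell_\theta$. Hence $q_0\le1$ and $p_0D/2\le\sum_s(1-q_0(s))\le D/2$. The entries of $Q_0$ are at least $p_0$, so $Q_0^2\mathbf 1\le1-p_0^2D/2$. Therefore

$$\psi(0)\le-p_0^2D/4.\tag{7}$$

Since $|e^{\bar\ell}-e^{\ell_\theta}|\le|\bar\ell-\ell_\theta|$, we have $\sum_{s'}e^{\bar\ell}\bar d=G(s)+O(\sqrt D)$. Expanding $e^{x\bar d}$ and using $2x\sqrt D\le D+x^2$ gives

$$q_x(s)=1+xG(s)+O(D+x^2).\tag{8}$$

Write $Q_x=\mathrm{diag}(q_x)P$, where $P$ is stochastic with entries at least $c$. Its stationary distribution $\varpi$ also has entries at least $c$. Jensen's inequality along the stationary chain gives $\psi(x)\ge\sum_s\varpi(s)\log q_x(s)$. By (8) and $G(s)\ge0$,

$$xG\le C\big(\psi(x)+C(D+x^2)\big).\tag{9}$$

For a positive vector $h$, put $\mathrm{osc}(h)=\log(\max h/\min h)$. Birkhoff's contraction theorem [31, Chapter 3] gives $\mathrm{osc}(Ph)\le\tau\,\mathrm{osc}(h)$, where $\tau<1$ depends only on the lower bound for the entries of $P$. The Perron vector $h$ of $Q_x$ therefore satisfies $\mathrm{osc}(h)\le\mathrm{osc}(q_x)/(1-\tau)$. By (8),

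$$\log\|Q_x^n\mathbf 1\|\le n\psi(x)+\mathrm{osc}(h)\le n\psi(x)+C(xG+D+x^2).\tag{10}$$

**Step 3: One block.** Put $\lambda'=(1+\varepsilon)\lambda$. Use the weights (3) with the uniform prior on the net. In each block, apply the stationary law $f$ that minimizes $\psi(\lambda')$ for the current weights, so that $\psi(\lambda')\le\Lambda^*(\lambda')$. Note that $\Lambda^*(\lambda')\ge0$, by Jensen's inequality applied to any single model.

On a block, $U_\theta=\log W_\theta-\log W_\mu$ satisfies $|U_\theta|\le Cn$ and $\int U_\theta^2\,d\mu\le Cn^2(D+\lambda^2)$. Choose $\eta$, depending only on $n$ and the constants, so that the factor in Lemma 2 is at most $e^{D+\lambda^2}$. By (10),

$$\log\Big\langle\Big(\int W_\theta^\eta\,d\mu\Big)^{1/\eta}\Big\rangle_n\le n\psi(\lambda)+C(\lambda G+D+\lambda^2).$$

Convexity and (7) give $\psi(\lambda)\le\Lambda^*(\lambda')/(1+\varepsilon)-c\varepsilon D$. Inequality (9) at $x=\lambda'$ gives $\lambda G\le C(\Lambda^*(\lambda')+D+\lambda^2)$. The last display is therefore at most

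$$\Big(\frac n{1+\varepsilon}+C\Big)\Lambda^*(\lambda')+(C-c\varepsilon n)D+C\lambda^2.$$

When $n$ is a sufficiently large multiple of $1/\varepsilon$, this is at most $n(\Lambda^*(\lambda')+\varepsilon\lambda^2)$. Now apply Lemma 3. The term $\eta^{-1}\log m$, the incomplete last block and the losses in Step 1 together contribute at most a constant, now depending on $\varepsilon$, times $\log T$. □

### F Proof of Theorem 3

Put $X=\lambda R_T(\theta)-Tc(\theta,\lambda)$, so that $\langle W_{\theta,\lambda}\rangle_T=\mathbb E_\theta e^X$. At each $x\in[-G,G]$, the function $E(\theta,\cdot)$ has a subgradient in $[0,\bar\lambda]$. Hence

$$E(\theta,x)=\max_{0\le\lambda\le\bar\lambda}\big(\lambda x-c(\theta,\lambda)\big).$$

If (b) holds, Theorem 1(ii) gives a policy with $\mathbb E_\theta e^X\le e^{o(T)}$ uniformly. Markov's inequality yields (a).

Suppose (a) holds. Since $|R_T|\le GT$, there is $K_T=e^{o(T)}$ such that $\mathbb P_\theta(X\ge z)\le K_Te^{-z}$ for all real $z$, uniformly in $(\theta,\lambda,s)$. For $\gamma\in(0,1)$,

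$$\mathbb E_\theta e^{\gamma X}\le\int_{\mathbb R}\gamma e^{\gamma z}\min\{1,K_Te^{-z}\}\,dz=\frac{K_T^\gamma}{1-\gamma}.$$

By Theorem 1(i), the family $p_\theta e^{\gamma(\lambda(J-r_\theta)-c)}$ has $\Lambda^*\le0$. The exponent $\lambda(J-r_\theta)-c$ is bounded in absolute value by some constant $C$. The original family therefore has $\Lambda^*\le C(1-\gamma)$. Let $\gamma\uparrow1$. □

### G Proof of Theorem 4

Put $\Gamma(\mu,f)=\log\rho(M_{\mu,f})$, with $M_{\mu,f}$ as in (2), and identify $\theta$ with the point mass at $\theta$. By Lemma 1, $\Gamma_\lambda(\theta)=\min_f\Gamma(\theta,f)$. Apply Theorem 1 to $w_\theta=p_\theta e^{-\lambda r-\Gamma_\lambda(\theta)}$. It shows that a $\lambda$-self-optimal policy exists if and only if

$$\min_f\Gamma(\mu,f)\le\sum_\theta\mu(\theta)\Gamma_\lambda(\theta)\quad\text{for every }\mu.\tag{11}$$

Differentiating the Perron root at $\lambda=0$ gives $\Gamma(\theta,f)=-\lambda J(\theta,f)+o(\lambda)$, where $J(\theta,f)$ is the average reward of $f$. For small $\lambda$, therefore, $f_\theta$ is the unique minimizer of $\Gamma(\theta,\cdot)$ for every $\theta$.

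**Case 1: There is a trap $(\theta,\theta')$.** Let $\mu$ give weight $1-\delta$ to $\theta$ and weight $\delta$ to $\theta'$. By continuity, $f_\theta$ still minimizes $\Gamma(\mu,\cdot)$ for small $\delta>0$. The two models agree under $f_\theta$, so

$$\min_f\Gamma(\mu,f)=\Gamma_\lambda(\theta)=\Gamma(\theta',f_\theta)>\Gamma_\lambda(\theta').$$

Thus (11) fails.

**Case 2: There is no trap.** Given $\mu$, choose $\theta$ with $\mu(\theta)\ge1/|\Theta|$ and put $f=f_\theta$. Let $\mathcal D$ be the set of models whose transition matrix under $f$ differs from that of $\theta$. The difference $\Gamma(\theta',f)-\Gamma_\lambda(\theta')$ is zero outside $\mathcal D$, because there is no trap. It is at most $\lambda$ on $\mathcal D$, because rewards lie in $[0,1]$.

Let $h_{\theta'}$ be the Perron vector of $M_{\theta',f}$, and form the stochastic matrices

$$\tilde P_{\theta'}(s,s')=e^{-\Gamma(\theta',f)}M_{\theta',f}(s,s')\,\frac{h_{\theta'}(s')}{h_{\theta'}(s)}.$$

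If $\tilde Q$ is their entrywise geometric mean under $\mu$, a diagonal similarity gives

$$\Gamma(\mu,f)=\sum_{\theta'}\mu(\theta')\Gamma(\theta',f)+\log\rho(\tilde Q).$$

As $\lambda\to0$, each $\tilde P_{\theta'}$ tends to the transition matrix of $\theta'$ under $f$. There are finitely many models and laws. Hence there is $\kappa>0$ such that, for all small $\lambda$ and independently of $\mu$, all entries are at least $p_0/2$ and

$$\sum_{s,s'}\big(\log\tilde P_\theta(s,s')-\log\tilde P_{\theta'}(s,s')\big)^2\ge\kappa\quad\text{for }\theta'\in\mathcal D.$$

It follows that $\sum_{s,s'}\mathrm{Var}_\mu\log\tilde P_{\theta'}(s,s')\ge\kappa\mu(\mathcal D)/|\Theta|$. The argument for (7), applied to these matrices, gives

$$\Gamma(\mu,f)-\sum_{\theta'}\mu(\theta')\Gamma_\lambda(\theta')\le\Big(\lambda-\frac{p_0^2\kappa}{16|\Theta|}\Big)\mu(\mathcal D).$$

Thus (11) holds for all small $\lambda$. □

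### H Proof of Theorem 5

Write $z_x=(1,x)$, $\bar m(x)=\mathbb E_\mu m_\theta(x)$, $\bar g(x)=\mathbb E_\mu g_\theta(x)$ and $v(x)=\mathrm{Var}_\mu m_\theta(x)$. By the calculation in Proposition 1,

$$\Lambda(\mu)=\min_x\Big[\lambda\bar g(x)-\frac{v(x)}2\Big]=\lambda\,\mathbb E_\mu\max_xm_\theta(x)-\max_x\Big[\lambda\bar m(x)+\frac{v(x)}2\Big].\tag{12}$$

**Step 1: Upper bound on $\Lambda$.** Let the distribution $\omega$ on $\mathcal X$ maximize $\sum_x\omega(x)\bar m(x)+\frac\lambda2\log\det\Sigma$, where $\Sigma=\sum_x\omega(x)z_xz_x^\top$. The $z_x$ span $\mathbb R^{k+1}$, so $\Sigma$ is invertible at the optimum. First-order optimality gives

$$\bar m(x)+\frac\lambda2z_x^\top\Sigma^{-1}z_x\le\sum_{x'}\omega(x')\bar m(x')+\frac{\lambda(k+1)}2\quad\text{for all }x.$$

The mean $\bar z=\sum_x\omega(x)z_x$ is the first column of $\Sigma$. Hence $(z_x-\bar z)^\top\Sigma^{-1}(z_x-\bar z)=z_x^\top\Sigma^{-1}z_x-1$. With $\delta=\theta-\mathbb E_\mu\theta$, Young's inequality gives, for every $x$,

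$$m_\theta(x)=\bar m(x)+(z_x-\bar z)^\top\delta+\bar z^\top\delta\le\sum_{x'}\omega(x')\bar m(x')+\frac{k\lambda}2+\frac{\delta^\top\Sigma\delta}{2\lambda}+\bar z^\top\delta.$$

Maximize over $x$ and take expectations, using $\mathbb E_\mu\delta^\top\Sigma\delta=\sum_x\omega(x)v(x)$. By (12), $\Lambda(\mu)\le k\lambda^2/2$. This holds for every compactly supported $\mu$ and every $\lambda>0$.

**Step 2: Lower bound on $\Lambda^*$.** Take an affine function $m^\circ$ with a unique maximizer $x^*$ in $\mathcal X$. Let $\Delta_x=m^\circ(x^*)-m^\circ(x)$, let $\Delta$ be the smallest positive gap, and put $u_x=x-x^*$. Let the numbers $N_x\ge0$, for $x\ne x^*$, maximize

$$\frac\lambda2\log\det V-\sum_xN_x\Delta_x,\qquad V=\sum_xN_xu_xu_x^\top.$$

A maximizer exists, with $V$ invertible, because the $u_x$ span $\mathbb R^k$ and the gaps are positive. Optimality gives $\lambda u_x^\top V^{-1}u_x\le2\Delta_x$, with equality when $N_x>0$. Therefore

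$$\sum_xN_x\Delta_x=\frac{k\lambda}2,\qquad\sum_xN_x\le\frac{k\lambda}{2\Delta}.$$

Assume $k\lambda\le2\Delta$. Let the random vector $a$ equal $a_x=\lambda V^{-1}u_x$ with probability $N_x$, and zero with the remaining probability. Let $\mu$ be the law of the affine function

$$m(x)=m^\circ(x)+(a-\mathbb Ea)^\top u_x.$$

Then $\bar m=m^\circ$, and $v(x)\le\mathbb E(a^\top u_x)^2=\lambda^2u_x^\top V^{-1}u_x\le2\lambda\Delta_x$. The last maximum in (12) thus equals $\lambda m^\circ(x^*)$.

We always have $m(x^*)=m^\circ(x^*)$. When $a=a_x$, we have $m(x)=m^\circ(x^*)+\Delta_x-u_x^\top\mathbb Ea$. Put $\bar u=\sum_xN_xu_x$. The Cauchy–Schwarz inequality gives $\bar u^\top V^{-1}\bar u\le\sum_xN_x$. Hence

$$\Lambda(\mu)\ge\lambda\Big(\frac{k\lambda}2-\lambda\bar u^\top V^{-1}\bar u\Big)\ge\frac{k\lambda^2}2\Big(1-\frac\lambda\Delta\Big).$$

It remains to place $\mu$ inside $\Theta$. Take $m^\circ=tm^1$ for a fixed $m^1$. Then $V$ is proportional to $\lambda/t$, so each $a_x$ is proportional to $t$ and independent of $\lambda$. If $t$ is a small multiple of $B$, depending only on $\mathcal X$, then $\mu$ is supported in $\Theta$ and $\Delta=cB$ with $c=c(\mathcal X)>0$. Set $C_1=k/c$. When $k\lambda>2\Delta$ the claimed bound is negative, and it holds because $\Lambda^*\ge0$. Theorem 1(i) now gives the lower bound on the regret.

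**Step 3: Finite-time upper bound.** In this step, constants depend on $\mathcal X$ and $B$, and $\lambda\le1$. Use the weights (3) with $n=1$ and with $\mu_0$ uniform on the ball of radius $B+1$.

Fix $\mu$ and an arm $x$, and omit $x$ from the notation. Put $d_\theta=m_\theta-\bar m$ and $\xi=y-\bar m$. With $\varphi$ the standard normal density, $w_\mu=e^{\lambda\bar g-v/2}\varphi(\xi)$, and

$$U_\theta:=\log\frac{w_\theta}{w_\mu}=\lambda(g_\theta-\bar g)+d_\theta\xi-\frac{d_\theta^2-v}2.$$

We have $|U_\theta|=O(1+|\xi|)$ and $\mathbb E_\mu U_\theta^2=O((\lambda^2+v)(1+\xi^2))$. Apply Lemma 2 and integrate against $\varphi$. For some constant $C\ge1$, this gives

$$\log\int\big(\mathbb E_\mu w_\theta^\eta\big)^{1/\eta}dy\le\lambda\bar g-\frac v2+C\eta(v+\lambda^2).\tag{13}$$

Let $\eta\le\eta_0=1/(4C)$ and $\lambda'=\lambda/(1-2C\eta)$. Select an arm that maximizes $\bar m(x)+v(x)/(2\lambda')$. By Step 1, this arm has $\lambda'\bar g-v/2\le k\lambda'^2/2$. The right side of (13) is then at most

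$$\frac{k\lambda\lambda'}2+C\eta\lambda^2=\frac{k\lambda^2}2+O(\eta\lambda^2).$$

Fix $\theta\in\Theta$ and average $\log W_{\theta'}$ over the ball of radius $1/T$ around $\theta$. The linear term of the log-likelihood averages to zero, its quadratic term is $O(1)$, and $g_{\theta'}(x)$ is convex in $\theta'$. The average is therefore at least $\log W_\theta-O(1)$ on every history. This ball has prior mass $(T(B+1))^{-(k+1)}$. Jensen's inequality gives

$$W_\theta\le e^{O(\eta^{-1}\log T)}\Big(\int W_{\theta'}^\eta\,d\mu_0\Big)^{1/\eta}.$$

By Lemma 3,

$$\log\mathbb E_\theta e^{\lambda R_T}\le\frac{k\lambda^2T}2+O\Big(\eta\lambda^2T+\frac{\log T}\eta\Big).$$

Put $\lambda_1=\eta_0^{-1}\sqrt{\log T/T}$. If $\lambda\ge\lambda_1$, the choice $\eta=\lambda^{-1}\sqrt{\log T/T}$ proves the claim. If $\lambda<\lambda_1\le1$, use the policy for $\lambda_1$ and the fact that the criterion is nondecreasing in $\lambda$. If $\lambda_1>1$, the trivial bound $R_T=O(T)$ suffices. □

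### I Proof of Proposition 2

Let arm 1 be optimal. Draw an independent reward sequence for each arm in advance, and let $\xi_{i,n}$ be the centered sum of the first $n$ rewards of arm $i$.

Let $j$ minimize $(\xi_{1,j}+\alpha/2)/j$ over $1\le j\le N_1(T)$. For $i\ne1$ put $n_i=N_i(T)-1$. If $n_i\ge1$, the index of arm $i$ just before its last pull was at least that of arm 1. Hence

$$n_i\Delta_i\le\frac\alpha2+\xi_{i,n_i}-\frac{n_i}j\Big(\xi_{1,j}+\frac\alpha2\Big).$$

This is also true when $n_i=0$. Summing over $i\ne1$, with $M=\sum_{i\ne1}n_i$, gives

$$R_T\le\sum_i\Delta_i+\frac{(K-1)\alpha}2+Z,\qquad Z=\sum_{i\ne1}\xi_{i,n_i}-\frac Mj\xi_{1,j}-\frac{M\alpha}{2j}.$$

For each fixed tuple $(j,n_2,\dots,n_K)$ with $M+j\le T$, the variable $Z$ is Gaussian with mean $-M\alpha/(2j)$ and variance $M+M^2/j\le MT/j$. Since $\alpha=\lambda T$, we get $\mathbb Ee^{\lambda Z}\le1$ for that tuple. Summing over the at most $T^K$ tuples proves the bound.

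If $\alpha\gg\sqrt{T\log T}$ and the means lie in a fixed box, the bound is $(1+o(1))(K-1)\alpha/2$. The box contains the mean vectors of a ball in the model of Theorem 5 with $\mathcal X=\{0,e_1,\dots,e_{K-1}\}$. If also $\alpha\ll T$, then $\lambda\to0$, and Theorem 5 gives the matching lower bound. □
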